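# Alignment Implies Accuracy: Co-Sampling Any Joint Distribution by Exchanging Flow Extrapolations

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupled flow models can generate an action and its consequence together, with each flow reading the other's extrapolated endpoint. However, the fact that two models agree does not by itself show that they are right, and the existing accuracy bounds assume deterministic conditionals and a contractive feedback loop. We prove that agreement is enough for every distribution with finite second moment, provided each model is trained on the estimates it actually receives. The only self-consistent estimate is then the joint posterior mean. If the models can reduce their normalized loss by at most $\gamma$, their normalized squared distance from this mean is $O(\gamma^{1/4})$ on average over noise levels, for any dimension and any number of flows. The exponent $1/4$ is optimal. As a consequence, a single stochastic co-sampling pass of $K$ steps has KL error $\tilde O(K^{-1/4})$ per coordinate, up to training error. Every distribution also admits contractive networks that achieve this rate and recover from corrupted estimates.

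## 1 Introduction

Dynamics-Aligned Flow Matching Policy (DAP), introduced by Lee et al. [1], runs a policy flow and a dynamics flow side by side. At each step, a flow extrapolates its noisy sample to a clean estimate and passes that estimate to the other flow. Lee et al. show that the estimates become self-consistent when the loop is a contraction. When the conditionals are deterministic, they also bound the distance to an expert pair. They leave the case of several valid actions open.

That case is the reason to use a generative policy, and the goal there is the whole joint distribution. The difficulty is that joint flow matching needs the posterior mean given *all* noisy samples, while each network sees only one. Bayesian agents with different information can agree on a wrong answer. Here an exact posterior mean can in principle be inverted to recover its sender's evidence, but for multimodal data this inversion can be arbitrarily unstable. Contraction raises a further doubt, because a loop that forgets a corrupted estimate might also forget which mode it was generating.

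We show that both difficulties can be overcome for every distribution. Whenever the current estimate is far from optimal, one explicit update lowers its risk. This update is linear in the noisy samples, so each flow can carry out its own part. It is also a contraction in the current estimate. Networks that merely compete with it must pool nearly all of their information.

Our contributions are:

- **Alignment implies accuracy.** We give a dimension-free bound on the error of any approximately self-consistent estimate. It requires no determinism, smoothness, log-concavity or contraction.
- **A guarantee for the sampled distribution.** Co-sampling converges in KL divergence with one call to each network per step. The bound allows training error and corrupted estimates.
- **The optimal exponent.** A construction from superposition codes shows that the fourth root in the first result cannot be improved, even for two flows.

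## 2 Related Work

**Coupled and Self-Conditioned Generation.** Besides DAP, coupled conditional generators have been used for signal enhancement [2] and physical simulation [3]. Self-conditioning, which gives a network its own previous estimate, is due to Chen et al. [4]. Training on model-produced estimates appears in [2, 4, 5]. Yoo et al. [6] analyze self-conditioning under a contraction assumption. Their denoiser sees the entire noisy sample, so its regression target is already the joint posterior mean. We use these training devices and prove that they suffice when no network sees the entire sample.

**Agreement and Information Aggregation.** Bayesian agents who exchange expectations come to agree [7, 8]. Exact agreement pools their information under separability conditions [9, 10], or for a binary state with conditionally independent signals [11]. Our exactness statement is a vector-valued relative of these results.

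The closest quantitative results are of three kinds. Frongillo et al. [12] treat a bounded scalar target under a substitutes condition on the prior. Kong and Schoenebeck [13] treat conditionally independent signals, assuming that each has little mutual information with the target given the full transcript. Collina et al. [14] and Kearns et al. [15] compete with predictor classes that satisfy a weak-learning condition or are additive across agents. We share with [8, 14, 15] the use of squared loss as a potential. Our bound assumes only approximate consistency of the current means. It competes with the unrestricted Bayes estimator, for any prior in any dimension.

**Diffusion Sampling and Gaussian Channels.** With a joint denoiser, arbitrary distributions can be sampled efficiently [16, 17]. Our passage from denoising risk to KL divergence is standard and follows the information-theoretic form of [18, 19]. The convex structure of Gaussian posterior means is classical; see [20]. Random codes are known to produce abrupt changes in denoising risk [21]. The new ingredients are the descent inequality of Lemma A.4 and the self-consistent but inaccurate estimate of Section A.7.

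## 3 Method

### 3.1 Preliminaries

**Problem Formulation.** Let $U=(U^1,\dots,U^B)\sim\mu$ be a vector in $\mathbb R^d$, divided into blocks, with $\mathbb E|U|^2<\infty$. This is our only assumption on the data. In DAP there are two blocks, the action $U^a$ and the future observation $U^o$, and $\mu$ is their law given the current observation.

**Flow Matching Formulation.** Dividing the flow sample $x^{(\tau)}=\tau U+(1-\tau)N$ by $\tau$ gives

$$V=U+\sigma N,\qquad \sigma=(1-\tau)/\tau,\qquad N\sim\mathcal N(0,I_d).$$

A predicted velocity $\hat u$ has extrapolation $M=x^{(\tau)}+(1-\tau)\hat u$, and its flow matching loss is $\mathbb E|U-M|^2/(1-\tau)^2$. We therefore identify each network with its extrapolation. The exact joint flow corresponds to $m_\sigma(V)=\mathbb E[U\mid V]$.

### 3.2 Aligned Co-Sampling

**Why the Training Must Change.** DAP trains each network on the clean value of the other block. Suppose the future equals the action, and the action has any positive density. The exact continuous conditional fields then extrapolate to their conditioning input. The exact unconditional fields initialize both estimates at the mean action. Each step swaps two equal estimates, and the last Euler step lands on them. So, with perfect networks, Algorithm 1 of [1] returns the mean action for every $K$.

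**Sampling.** Set $\sigma_k=\sigma_0e^{-kh}$, $q=e^{-2h}$ and $\Lambda=Kh$. Start from $V_0\sim\mathcal N(0,\sigma_0^2I)$ and the context $C_0=0$. For $k=0,\dots,K-1$, compute

$$
\begin{aligned}
M_k^i&=F_k^i(V_k^i,C_k),\qquad i=1,\dots,B,\\
V_{k+1}&=qV_k+(1-q)M_k+\sigma_{k+1}\sqrt{1-q}\,\xi_k,\\
C_{k+1}&=M_k,
\end{aligned}\tag{1}
$$

where the $\xi_k$ are independent standard Gaussians. Return $V_K$. The middle line is the DDPM step [22]. Each network reads its own noisy block and the previous extrapolations.

**Training Objectives.** In the *training run*, draw $U\sim\mu$, start from $V_0=U+\sigma_0N$, and replace $M_k$ by $U$ in the middle line of (1). Fit $F_k^i$ by least squares to $U^i$. Its inputs depend only on the networks of earlier steps, so training has no circular dependency.

> **Theorem (Alignment Implies Accuracy; informal).** For every $\mu$, an estimate that no network can improve equals $m_\sigma(V)$. An estimate that the networks can improve by at most $\gamma$ has normalized error $O(\gamma^{1/4})$ on average over noise levels, and this exponent is optimal. If the average normalized training error is $\varepsilon$, then for small $\varepsilon$ and large $K$,
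> $$\frac1d\,\mathrm{KL}\bigl(\mu*\mathcal N(0,\sigma_K^2I)\,\big\|\,\mathrm{Law}(V_K)\bigr)\lesssim\frac{\mathbb E|U|^2}{d\sigma_0^2}+(1+\Lambda)\Bigl(\frac{1+\Lambda}{K}+\varepsilon\Bigr)^{1/4}.$$

Appendix A gives the formal statement and proof. It also covers corrupted contexts, and networks that read only the other flow's estimate, as in DAP.

## 4 Discussion

Exchanging extrapolations is enough to generate any joint distribution. For networks trained on the estimates they receive, a small alignment error of the kind measured in [1] certifies the sampled law. Contraction is compatible with multimodality because the noisy samples retain the mode and the estimates are continually rebuilt from them.

**Limitations.** The finite-step bound concerns the stochastic sampler (1) and population losses, and its constants are not practical. It is a per-coordinate bound, so making the total KL small takes $\tilde O(d^4)$ steps and correspondingly small training error. A single network that reads every noisy block has better guarantees [16, 17]. Without self-conditioning, we bound the error in terms of the alignment error but do not prove that the latter becomes small. The exponent $1/4$ is proved optimal for the passage from alignment to accuracy, and the best rate in $K$ remains open.

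## Appendix A: Theoretical Analysis

### A.1 Preliminaries and Notation

An *estimate at level $\sigma$* is a square-integrable random vector $M\in\mathbb R^d$ that is conditionally independent of $U$ given $V=U+\sigma N$. Its normalized risk, the optimal risk, and its error are

$$r(M)=\frac{\mathbb E|U-M|^2}{d\sigma^2},\qquad \psi(\sigma)=r(m_\sigma(V)),\qquad e(M)=r(M)-\psi(\sigma)=\frac{\mathbb E|M-m_\sigma(V)|^2}{d\sigma^2}.$$

Since $r(V)=1$, we have $0\le\psi\le1$. Write $\mathrm{mmse}(A\mid Y)=\mathbb E|A-\mathbb E[A\mid Y]|^2$. We use three published results.

**I-MMSE [18].** The derivative of $I(\sigma)=I(U;U+\sigma N)$ with respect to $\sigma^{-2}$ is $\frac12d\sigma^2\psi(\sigma)$. This quantity is nondecreasing in $\sigma$. Hence, for $\sigma<\sigma'$,

$$\tfrac12\bigl(1-\sigma^2/\sigma'^2\bigr)\psi(\sigma)\le\frac{I(\sigma)-I(\sigma')}{d}\le\tfrac12\bigl(\sigma'^2/\sigma^2-1\bigr)\psi(\sigma').\tag{2}$$

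For the other two, draw $\lceil e^{nR}\rceil$ independent codewords from $\mathcal N(0,pI_n)$. Send a uniformly chosen one through a fixed memoryless linear Gaussian channel. Let $I_0$ be the mutual information of one channel use with input $\mathcal N(0,p)$.

**Random coding [23].** If $R<I_0$, the codeword can be decoded with expected error probability tending to zero as $n\to\infty$.

**Soft covering [24].** If $R>I_0$, the expected total variation distance between the output law and the output law for input $\mathcal N(0,pI_n)$ tends to zero.

### A.2 Definitions

**Definition A.1 (Disagreement and Simple Updates).** The *disagreement* of an estimate is

$$g(M)=\frac1{d\sigma^2}\sum_{i=1}^B\mathbb E\bigl|\mathbb E[U^i\mid V^i,M]-M^i\bigr|^2.$$

It is the loss that the networks could remove, each using its own noisy block and all current estimates.

Let $\mathcal H$ be the class of maps $\Phi(v,c)=\beta v+G(c)$ with $\beta\in[0,1]$ and $G:\mathbb R^d\to\mathbb R^d$ 1-Lipschitz. Block $i$ of such a map depends only on $(v^i,c)$.

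**Definition A.2 (Cross-Conditioned Pair).** For two blocks, let $C$ be an estimate and put $M^a=F^a(V^a,C^o)$ and $M^o=F^o(V^o,C^a)$. These are the inputs used by DAP. Define

$$\varepsilon_\times=\frac{\mathbb E|M^a-\mathbb E[U^a\mid V^a,C^o]|^2+\mathbb E|M^o-\mathbb E[U^o\mid V^o,C^a]|^2}{d\sigma^2},\qquad \alpha^2=\frac{\mathbb E|M-C|^2}{d\sigma^2},$$

and $g_\times=2(\varepsilon_\times+\alpha+\alpha^2)$. When $C^a=M^a$, $\alpha$ is the normalized root mean square of the alignment error of [1].

In (1), we allow $C_k$ to be *corrupted*. It may be generated from $V_0,\dots,V_k$, the earlier contexts and fresh randomness by any rule, the same in the training and sampling runs. All $M_k$ and $C_k$ are assumed square-integrable. In the training run, with risks normalized at level $\sigma_k$, set

$$\varepsilon_k=\Bigl(r(M_k)-\inf_{\Phi\in\mathcal H}r(\Phi(V_k,C_k))\Bigr)_+,\qquad b_0=r(C_0),\qquad b_k=\bigl(r(C_k)-r(M_{k-1})\bigr)_+\quad(k\ge1).$$

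Thus $\varepsilon_k$ is at most the usual excess regression loss. Without corruption, $b_k=0$ for $k\ge1$. A bar denotes an average over $k=0,\dots,K-1$.

### A.3 Main Theorem

**Theorem A.3 (Alignment Implies Accuracy).** Let $\mu$ have finite second moment, with any division into blocks.

**(i) Exactness.** An estimate has $g(M)=0$ if and only if $M=m_\sigma(V)$ almost surely. A cross-conditioned pair with $g_\times=0$ exists, and every such pair equals $m_\sigma(V)$.

**(ii) Stability.** For every estimate and every $\delta\in(0,1]$,

$$r(M)\le\psi((1+\delta)\sigma)+9\delta+\frac{4g(M)}{\delta^3}.\tag{3}$$

Let $(M_\sigma)$ be a measurable family of estimates over an interval of logarithmic length $\Lambda$. If $\int g(M_\sigma)\,\frac{d\sigma}\sigma\le\gamma\Lambda$ with $\gamma\in(0,1]$, then

$$\int e(M_\sigma)\,\frac{d\sigma}{\sigma}\le(1+13\Lambda)\,\gamma^{1/4}.\tag{4}$$

For cross-conditioned pairs, both bounds also hold with $g_\times$ in place of $g$.

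**(iii) End-to-end bound.** Let $0<h\le\theta\le24^{-4}$. The output of (1) satisfies

$$\frac1d\,\mathrm{KL}\bigl(\mu*\mathcal N(0,\sigma_K^2I)\,\big\|\,\mathrm{Law}(V_K)\bigr)\le\frac{\mathbb E|U|^2}{2d\sigma_0^2}+130(1+\Lambda)\,\theta^{1/4}\tag{5}$$

in each of the following cases.

- (a) The networks satisfy $\bar\varepsilon+\bar b\le\theta$.
- (b) The networks are certain explicit maps in $\mathcal H$, and $\bar b\le\theta$. These maps are $(1-\theta^{3/4}/4)$-Lipschitz in the context and do not depend on the corruption rule.
- (c) The networks form cross-conditioned pairs with $\bar g_\times\le\theta$ in the training run.

**(iv) Optimality.** For every $\gamma\in(0,1]$, there are a finitely supported two-block law and estimates with $g(M_\sigma)\le\gamma$ for all $\sigma\in[1,2]$ such that

$$\int_1^2e(M_\sigma)\,\frac{d\sigma}\sigma\ge\frac{\gamma^{1/4}}{528}.$$

There are also a law, a level and an estimate with $g(M)\le\gamma$ and $e(M)\ge1/11$. So the average over noise levels in (4) cannot be removed.

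*Proof.* Section A.4 proves a descent inequality. Section A.5 deduces (i) and (ii), Section A.6 deduces (iii), and Section A.7 proves (iv). ∎

**Remark (Recovery).** Suppose that at $J$ steps the context is overwritten by any vector within distance $\rho\sigma_k\sqrt d$ of $V_k$. This adds at most $J(1+\rho)^2/K$ to $\bar b$. By (b), such corruption on a vanishing fraction of the steps is harmless, without retraining.

### A.4 A Contraction That Lowers the Risk

**Lemma A.4 (Descent).** For every $\sigma>0$ and $\delta\in(0,1]$, there is a map $\Phi_{\sigma,\delta}\in\mathcal H$ that is $(1-\delta^3/4)$-Lipschitz in its second argument and satisfies, for every estimate $M$,

$$r(\Phi_{\sigma,\delta}(V,M))\le(1-\kappa)\,r(M)+\kappa\bigl[\psi((1+\delta)\sigma)+9\delta\bigr].\tag{6}$$

Here $\kappa=\delta^3/2-\delta^6/4\ge\delta^3/4$.

*Proof.* Rescale so that $\sigma=1$. Put $\lambda=\delta^2$ and $\psi_+=\psi(1+\delta)$. For random vectors, write $(A,A')=\mathbb E\langle A,A'\rangle/d$ and $\|A\|^2=(A,A)$.

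**Step 1: the update.** Let $p_1$ be the density of $V$, and define

$$\phi(v)=\tfrac12|v|^2+(1-\lambda)\log p_1(v).$$

Up to a constant, $\frac12|v|^2+\log p_1(v)=\log\mathbb E\,e^{\langle v,U\rangle-|U|^2/2}$. This function is smooth and convex, with gradient $m_1(v)$. Hence $\phi$ is $\lambda$-strongly convex, and

$$\nabla\phi(V)=\mathbb E[U+\lambda N\mid V]=\mathbb E[U+\lambda N\mid V,M].\tag{7}$$

The inverse $T=(\nabla\phi)^{-1}$ is defined on all of $\mathbb R^d$ and satisfies $\langle Tx-Ty,x-y\rangle\ge\lambda|Tx-Ty|^2$. Therefore both $\lambda T$ and $\mathrm{Id}-\lambda T$ are 1-Lipschitz. Set

$$\Phi(v,c)=c+\frac\lambda4\bigl[v-T(c)+\delta(v-c)\bigr].$$

This equals $\beta v+G(c)$, with $\beta=\lambda(1+\delta)/4$ and

$$G(c)=\tfrac14(3-\delta^3)\,c+\tfrac14\bigl(c-\lambda T(c)\bigr).$$

The Lipschitz claim follows.

**Step 2: increasing the noise.** Let $H_s$ be the differential entropy of $U+sN$, which is finite. Put

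$$\Delta=\frac{H_{1+\delta}-H_1}{d}=\log(1+\delta)-\frac{I(1)-I(1+\delta)}d.$$

By (2) and $\psi_+\le1$, we have $\delta-\delta\psi_+-\delta^2\le\Delta\le\delta$.

The function $\log p_1$ is bounded above, and by Jensen's inequality it is bounded below by a quadratic. So the expectations below are finite. Nonnegativity of KL divergence gives $\mathbb E\log p_1(V+\delta N)\le-H_{1+\delta}$. Thus

$$\frac1d\,\mathbb E[\phi(V+\delta N)-\phi(V)]\le\delta+\frac{\delta^2}2-(1-\lambda)\Delta\le\delta\psi_++\frac52\delta^2.\tag{8}$$

**Step 3: convexity.** Let $D=V-T(M)$. Since $\nabla\phi(T(M))=M$,

$$
\begin{aligned}
\phi(V+\delta N)&\ge\phi(T(M))+\langle M,D+\delta N\rangle,\\
\phi(T(M))&\ge\phi(V)-\langle\nabla\phi(V),D\rangle+\tfrac\lambda2|D|^2.
\end{aligned}
$$

Add these inequalities, take expectations, and use (7) and (8):

$$\delta(M,N)+\tfrac\lambda2\|D\|^2\le(U-M,D)+\lambda(N,D)+\delta\psi_++\tfrac52\delta^2.$$

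We have $(N,D)\le1+\|D\|^2/4$ and $(U-M,V-M)=r(M)-(M,N)$. So the direction $W=D+\delta(V-M)$ satisfies

$$(U-M,W)\ge\delta\bigl(r(M)-\psi_+\bigr)-\tfrac72\delta^2+\tfrac{\delta^2}4\|D\|^2.\tag{9}$$

**Step 4: descent.** We have $\Phi(V,M)=M+\delta^2W/4$ and $\|W\|^2\le2\|D\|^2+4\delta^2(r(M)+1)$. Expand the square and apply (9). The terms in $\|D\|^2$ cancel, leaving

$$
\begin{aligned}
r(\Phi(V,M))&\le r(M)-\tfrac{\delta^3}2\bigl(r(M)-\psi_+\bigr)+\tfrac74\delta^4+\tfrac{\delta^6}4\bigl(r(M)+1\bigr)\\
&\le(1-\kappa)\,r(M)+\kappa\psi_++\tfrac94\delta^4.
\end{aligned}
$$

Finally, $\frac94\delta^4\le9\kappa\delta$. ∎

### A.5 Alignment and Accuracy

**Lemma A.5 (Aligned Estimates Cannot Be Improved Much).** For every $\Phi\in\mathcal H$, we have $r(M)\le r(\Phi(V,M))+g(M)$. For a cross-conditioned pair, the same holds with $g_\times$.

*Proof.* Block $i$ of $\Phi(V,M)$ is a function of $(V^i,M)$. By orthogonality, the best such functions have total risk $r(M)-g(M)$. This proves the first claim.

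For the second, write $r^+=r(\Phi(V,M))$. We may assume $r^+\le r(M)$. Consider

$$M'=\bigl(\beta V^a+G^a(M^a,C^o),\ \beta V^o+G^o(C^a,M^o)\bigr).$$

Each block of $M'$ is a function of the corresponding network's inputs, and $|M'-\Phi(V,M)|\le|M-C|$. Hence

$$r(M)-\varepsilon_\times\le r(M')\le(\sqrt{r^+}+\alpha)^2.$$

Comparing with $V$ in place of $M'$ gives $r(M)\le1+\varepsilon_\times$, so $\sqrt{r^+}\le1+\sqrt{\varepsilon_\times}$. The claim follows from $2\alpha\sqrt{\varepsilon_\times}\le\alpha^2+\varepsilon_\times$. ∎

**Proof of (ii).** Combine Lemmas A.4 and A.5 and divide by $\kappa$ to obtain (3). Since $0\le\psi\le1$, a change of variable gives

$$\int[\psi((1+\delta)\sigma)-\psi(\sigma)]\,\frac{d\sigma}\sigma\le\log(1+\delta)\le\delta$$

over any interval. Integrating (3) with $\delta=\gamma^{1/4}$ gives (4). ∎

**Proof of (i).** The function $\sigma^2\psi(\sigma)$ is an infimum, over bounded continuous estimators, of continuous functions of $\sigma$. So $\psi$ is upper semicontinuous. If $g=0$ or $g_\times=0$, letting $\delta\to0$ in (3) gives $e(M)=0$. Conversely, $g(m_\sigma(V))=0$ by the tower property.

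For existence, suppose that $v^a=w^a$ and $m_\sigma^o(v)=m_\sigma^o(w)$. Then $\langle m_\sigma(v)-m_\sigma(w),v-w\rangle=0$. This inner product is $\sigma^2$ times the sum of the two KL divergences between the posteriors at $v$ and $w$. So those posteriors coincide.

Thus $m_\sigma^a(v)$ is a function $F^a$ of $(v^a,m_\sigma^o(v))$. Its graph is a countable union of compact sets, so it is Borel. Define $F^o$ symmetrically and take $C=m_\sigma(V)$. Then $M=C$ and $g_\times=0$. ∎

### A.6 End-to-End Bounds

Let $r_k$ be the risk of $M_k$ at level $\sigma_k$ in the training run. Put $\psi_k=\psi(\sigma_0e^{-kh})$ for every integer $k$.

**Lemma A.6 (Risk Controls KL Divergence).** In the training run, $M_k$ and $C_k$ are estimates at level $\sigma_k$. For $h\le1/4$, the left side of (5) is at most

$$\frac{\mathbb E|U|^2}{2d\sigma_0^2}+\frac{3h}2\sum_{k=0}^{K-1}(r_k-\psi_{k+1}+2h).$$

*Proof.* Let $t_k=\sigma_k^{-2}$, $\Delta_k=t_{k+1}-t_k$ and $Y_k=(V_{k+1}-qV_k)/(1-q)$. In the training run,

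$$Y_k=U+\xi_k/\sqrt{\Delta_k},\qquad t_{k+1}V_{k+1}=t_kV_k+\Delta_kY_k.$$

So $V_k$ is the precision-weighted mean of independent Gaussian observations of $U$. It has conditional law $\mathcal N(U,\sigma_k^2I)$ and is sufficient for $U$ given the history through $C_k$. This proves the first claim.

In the sampling run, $Y_k$ has conditional law $\mathcal N(M_k,I/\Delta_k)$. Apply the chain rule to the KL divergence between the two histories. The contexts contribute nothing, because their kernels agree. By convexity, the initial state contributes at most $\mathbb E|U|^2/(2\sigma_0^2)$. Inserting the density of $Y_k$ given $U$ shows that step $k$ contributes

$$\frac{\Delta_k}2\,\mathbb E|U-M_k|^2-\bigl[I(\sigma_{k+1})-I(\sigma_k)\bigr]\le\frac d2(e^{2h}-1)(r_k-q\psi_{k+1}),$$

where the inequality is (2). The right side is therefore nonnegative. Use $e^{2h}-1\le3h$ and $q\ge1-2h$, and pass to the final marginals by data processing. ∎

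**Proof of (iii).** Put $\eta=\theta^{1/4}\le1/24$, $\ell=\lceil\eta/h\rceil$ and $\delta=e^{\ell h}-1$. Then

$$\ell h\le2\eta,\qquad \eta\le\delta\le3\eta,\qquad \kappa\ge\eta^3/4,\qquad (1+\delta)\sigma_k=\sigma_{k-\ell}.$$

Let $\Psi=\frac1K\sum_{k=0}^{K-1}\psi_{k-\ell}\le1$.

In case (b), take $F_k=\Phi_{\sigma_k,\delta}$ and omit $\varepsilon_k$ below. With $r_{-1}=0$, we have $r(C_k)\le e^{2h}r_{k-1}+b_k$. So in cases (a) and (b), Lemma A.4 gives

$$r_k\le(1-\kappa+3h)\,r_{k-1}+\kappa(\psi_{k-\ell}+9\delta)+\varepsilon_k+b_k.$$

Averaging over $k$ yields $(\kappa-3h)\bar r\le\kappa(\Psi+9\delta)+\theta$. Since $3h/\kappa\le12\eta\le\frac12$ and $\theta/\kappa\le4\eta$,

$$\bar r\le\frac{\Psi+31\eta}{1-12\eta}\le\Psi+86\eta.$$

In case (c), averaging (3) gives $\bar r\le\Psi+31\eta$ directly.

Finally, $\sum_k(\psi_{k-\ell}-\psi_{k+1})\le\ell+1$ by cancellation. The second term in Lemma A.6 is therefore at most

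$$\tfrac32\bigl[(\ell+1)h+86\Lambda\eta+2\Lambda h\bigr]\le130(1+\Lambda)\eta.\qquad∎$$

### A.7 Optimality of the Exponent

Both blocks will equal the same sum of codewords. The inaccurate estimate decodes the last decodable codeword and then subtracts a small multiple of it from the pooled observation. This hides the codeword from each network and leaves each very little to gain.

**Lemma A.7 (Continuity of the MMSE).** Suppose the laws of $(A,Y)$ and $(A',Y')$ are within total variation $\eta>0$, and $\mathbb E|A|^4+\mathbb E|A'|^4=O(n^2)$. Then $|\mathrm{mmse}(A\mid Y)-\mathrm{mmse}(A'\mid Y')|=O(n\sqrt\eta)$.

*Proof.* Let $f(Y')=\mathbb E[A'\mid Y']$, and let $\Pi$ project onto the ball of radius $t$. For $|a|\le t$, we have $|a-\Pi f(y)|^2\le\min(4t^2,|a-f(y)|^2)$. For $|a|>t$, it is at most $4|a|^4/t^2$. Hence

$$\mathrm{mmse}(A\mid Y)\le\mathrm{mmse}(A'\mid Y')+4t^2\eta+4\,\mathbb E|A|^4/t^2.$$

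Take $t^2=n/\sqrt\eta$, and then exchange the two pairs. ∎

**Proof of (iv).**

**Step 1: the distribution.** Fix an integer $L\ge1$, let $p=1/L$, and fix $0<w\le p/3$. For $1\le l\le L$, put

$$P_l=(L-l)p,\qquad s_l=1+(L+1-l)w,\qquad R_l=\frac12\log\Bigl(1+\frac p{s_l+P_l}\Bigr).$$

Draw $L$ independent codebooks, the $l$-th with $\lceil e^{nR_l}\rceil$ independent $\mathcal N(0,pI_n)$ words. Given the codebooks, let $X_1,\dots,X_L$ be independent, with $X_l$ uniform in codebook $l$. Set

$$X=\textstyle\sum_lX_l,\qquad U=(X,X),\qquad d=2n.$$

Symbols such as $X_{<j}$ denote partial sums. The *Gaussian model* is the one in which the $X_l$ are instead independent $\mathcal N(0,pI_n)$ vectors. For each $j$, define

$$\Theta_j=\bigl((1-w)X_j+X_{>j},\ wX_j\bigr)\in\mathbb R^{2n},\qquad s_j^-=s_j-\tfrac34w.$$

We claim that the codebooks can be fixed so that the following hold for all $j$ as $n\to\infty$.

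- **(F1)** All words have norm at most $3\sqrt n$, and $\mathbb E\langle X_l,X_{l'}\rangle/n\to p\,\mathbf 1\{l=l'\}$.
- **(F2)** The words $X_1,\dots,X_j$ can be decoded with vanishing error probability from $X$ plus Gaussian noise of variance $s_j-w/3$.
- **(F3)** The law of $\Theta_j$ plus Gaussian noise of variance $s_j^-$ is within total variation $o(1)$ of its law in the Gaussian model.

By Markov's inequality, it suffices to show that each of these finitely many errors vanishes in expectation over the codebooks.

For (F1), use the law of large numbers, the tail bound $\Pr(\chi_n^2>9n)\le e^{-2n}$, and $R_l\le1/2$.

For (F2), decode the layers in order. Averaged over the later codebooks, $X_{>l}$ is Gaussian noise of variance $P_l$, independent of codebook $l$. For $l\le j$ we have $s_j-w/3<s_l$, so random coding applies. A union bound over the first incorrectly decoded layer gives the claim.

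For (F3), replace $X_L,X_{L-1},\dots,X_{j+1}$ by Gaussian vectors in that order. When layer $l$ is replaced, it is accompanied by Gaussian noise of variance $s_j^-+P_l>s_l+P_l$, so soft covering applies. Layer $j$ then passes through a channel with mutual information

$$\frac12\log\Bigl(1+p\Bigl[\frac{(1-w)^2}{A}+\frac{w^2}{s_j^-}\Bigr]\Bigr),\qquad A=s_j^-+P_j.$$

Since $1\le A\le2s_j^-$ and $w\le1/3$,

$$(1-w)^2+\frac{w^2A}{s_j^-}\le1-2w+3w^2\le1-w<\frac A{A+3w/4}.$$

This mutual information is therefore less than $R_j$, and soft covering applies once more. Fix such codebooks from now on.

**Step 2: the estimate.** Let $s=\sigma^2/2$ lie in the window $J_j=[s_j-2w/3,\ s_j-w/3]\subset[1,4/3]$. All error terms below are uniform over these windows. With independent standard Gaussians $N_1,N_2\in\mathbb R^n$, write

$$V^a=X+\sqrt s(N_1+N_2),\qquad V^o=X+\sqrt s(N_1-N_2),\qquad V^+=\tfrac12(V^a+V^o)=X+\sqrt sN_1.$$

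Put $Y=(S,S')=\Theta_j+\sqrt s(N_1,N_2)$. Then

$$S=V^+-X_{<j}-wX_j,\qquad V^a=X_{<j}+S+S'.\tag{10}$$

Write $P=P_j$. In the Gaussian model, $\mathbb E[X_{\ge j}\mid S]=\zeta S$ has risk $\rho_1$ per coordinate, where

$$\zeta=\frac{(1-w)p+P}{(1-w)^2p+P+s},\qquad \rho_1=\frac{(p+P)s+pPw^2}{(1-w)^2p+P+s}\ge\frac{(p+P)s}{p+P+s}.$$

Add independent noise to $V^+$ to reach the variance in (F2), and decode $\hat X_1,\dots,\hat X_j$. Define the estimate

$$M^a=M^o=\hat X_{<j}+\zeta\bigl(V^+-\hat X_{<j}-w\hat X_j\bigr).$$

With probability $1-o(1)$, both blocks equal $M^*=X_{<j}+\zeta S$. By (F1), they always lie within $O(\sqrt n)$ of it. The second moments in (F1) then give

$$\mathbb E|X-M^a|^2=n\rho_1+o(n).\tag{11}$$

**Step 3: the error is of order $p$.** The competing estimator $\hat X_{\le j}+\frac P{P+s}(V^+-\hat X_{\le j})$ has risk $n\rho_0+o(n)$, where $\rho_0=Ps/(P+s)$. Since $p+P\le1\le s$,

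$$\rho_1-\rho_0\ge\frac{ps^2}{(p+P+s)(P+s)}\ge\frac p4.$$

As $\sigma^2\le8/3$, we obtain $e(M)\ge3p/32-o(1)$.

**Step 4: the disagreement is at most of order $w^2p^2$.** Let $\rho_2$ be the per-coordinate value of $\mathrm{mmse}(X_{\ge j}\mid S,S')$ in the Gaussian model. In one coordinate of that model,

$$\rho_1-\rho_2=\frac{\mathrm{Cov}(X_{\ge j}-\zeta S,\,S')^2}{\mathrm{Var}(S'\mid S)}=\frac{w^2p^2\bigl(1-\zeta(1-w)\bigr)^2}{\mathrm{Var}(S'\mid S)}\le w^2p^2,\tag{12}$$

because $0\le\zeta(1-w)\le1$ and $\mathrm{Var}(S'\mid S)\ge s\ge1$.

To transfer this to the codebooks, split the noise in $Y$ into a part of variance $s_j^-$ and an independent part $Z$ of variance $s-s_j^-\ge w/12$. By (F3), the law of $(Z,Y)$ is within total variation $o(1)$ of its law in the Gaussian model. By Lemma A.7, $\mathrm{mmse}(Z\mid Y)$ is within $o(n)$ of its Gaussian value.

By (F1), the linear estimator of $Z$ from the Gaussian model attains this value up to $o(n)$. By orthogonality, it is within $o(n)$ of $\mathbb E[Z\mid Y]$ in mean square. In both models,

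$$\mathbb E[Z\mid Y]=\frac{s-s_j^-}{s}\bigl(Y-\mathbb E[\Theta_j\mid Y]\bigr).$$

So $\mathbb E[\Theta_j\mid Y]$ is also within $o(n)$ of its Gaussian linear formula in mean square. The two halves of $\Theta_j$ sum to $X_{\ge j}$, and (F1) now gives

$$\mathrm{mmse}(X_{\ge j}\mid Y)=n\rho_2+o(n).$$

By (10), $(V^a,M^*)$ is a function of $(X_{<j},Y)$. Also, $X_{<j}$ is independent of $(X_{\ge j},Y)$. Using Lemma A.7 to replace $M$ by $M^*$,

$$\mathrm{mmse}(X\mid V^a,M)\ge\mathrm{mmse}(X\mid X_{<j},Y)-o(n)=n\rho_2-o(n).$$

The same holds for $V^o$, by changing the sign of $N_2$. With (11), (12) and $\sigma^2\ge2$, this gives $g(M)\le w^2p^2/2+o(1)$.

**Step 5: the parameters.** For large $n$, throughout every window,

$$e(M)\ge p/11,\qquad g(M)\le w^2p^2.$$

Outside the windows, take $M=m_\sigma(V)$, which has zero disagreement.

Choose $L=\lceil\gamma^{-1/4}\rceil$ and $w=p/3$. Then $g\le p^4\le\gamma$ and $p\ge\gamma^{1/4}/2$. The windows are disjoint, correspond to levels in $[1,2]$, and have total length $1/9$ in $s$. On them, $d\sigma/\sigma=ds/(2s)\ge\frac38\,ds$. Therefore

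$$\int_1^2e(M_\sigma)\,\frac{d\sigma}\sigma\ge\frac p{11}\cdot\frac19\cdot\frac38\ge\frac{\gamma^{1/4}}{528}.$$

For the claim at a single level, choose $L=1$ and $w=\sqrt\gamma/3$. ∎
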